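# The Price of Fixed Zones in Sizing a Long-Range Electric Vehicle Fleet

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous approximation models size a delivery fleet by dividing the service region into zones and giving each zone one vehicle. We determine the order of the loss caused by this practice when the vehicle range is long. Customers form a Poisson process of density $\delta$ in a disc of radius $L$ with a central depot. Distances are Euclidean, and routes are constrained only by the range $R$. Our benchmark is the number $K$ of full batteries needed to drive one traveling salesman tour through all customers.

We let $\delta\to\infty$, with $x=L/R$ fixed and below an absolute constant. We prove that the best partition into one-vehicle zones exceeds $K$ by a fraction of order exactly $x$, even if zones may be arbitrary Borel sets and need only respect the range on average. Without zones, the excess lies between $x^2$ and $O(x^2\log^{3/2}(1/x))$. The price of fixed zones is therefore $\Theta(L/R)$. If districts are shared by teams of at most $k\le x^{-1/6}$ vehicles, the excess is of order $x/k$, up to a factor $\log(2k)$.

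The estimates for zones and for free routing also hold for total cost. This requires a continuous non-decreasing charging cost function, convex or not, and a daily acquisition cost at least equal to the cost of a full charge.

**Keywords—** Continuous Approximation, Electric Vehicles, Fleet Sizing, Districting, Probabilistic Analysis

## 1 Introduction

An operator that electrifies its deliveries must buy vehicles before it knows the daily demand. Continuous approximation (CA) supports this decision by replacing customers with a density and routes with zones. González-Rodríguez et al. (2024) follow this approach in their electric vehicle fleet sizing problem (EVFSP). They partition a disc into ring-radial zones, estimate the route length in each zone, and price that length through a possibly non-convex charging cost function. Most of their optimal solutions have a single ring of sectors.

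Such models optimize over a restricted family of plans, using estimated route lengths. This leaves a basic question unanswered: how far is the best zone plan from the fleet that is actually needed? A gap could come from poorly shaped zones, or from the use of zones as such. We show that zones as such cause a gap, and we determine its order for long-range vehicles.

Consider Poisson customers of density $\delta$ in a disc of radius $L$, Euclidean distances, and vehicles of range $R$ based at the center. By the theorem of Beardwood et al. (1959), one tour through all customers has length about $\beta\sqrt\delta\,\pi L^2$, where $\beta$ is an absolute constant. We set

$$K=\frac{\beta\sqrt\delta\,\pi L^2}{R},\qquad x=\frac LR .$$

The usual CA reasoning subtracts the linehaul distance from the range. It gives the estimate

$$\int_{|y|\le L}\frac{\beta\sqrt\delta}{R-2|y|}\,dy=K\Big(1+\tfrac43x+O(x^2)\Big). \tag{1}$$

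A zone that touches the depot appears to need no linehaul. Indeed, the single-ring formula in Appendix D of González-Rodríguez et al. (2024) reduces to $\lceil K\rceil$ when its regression coefficients are set to $0$ and $\beta$ and no battery reserve is kept. Thus the two estimates disagree about the term of order $x$.

We settle the presence of this term in the high-density limit, for $x$ below an absolute constant. The table gives the relative excess of the optimal fleet over $K$; $c_0$ and $C_0$ are absolute constants.

| Organization of the fleet | Lower bound | Upper bound |
|---|---|---|
| One vehicle per zone, any shapes | $c_0x$ | $C_0x$ |
| Teams of at most $k\le x^{-1/6}$ vehicles | $c_0x/k$ | $C_0x\log(2k)/k$ |
| Free routing | $x^2$ | $C_0x^2\log^{3/2}(1/x)$ |

No design of one-vehicle zones removes the first-order term. Free routing removes it entirely, and the first correction then has exponent two. Every upper bound is attained by a single ring of equal sectors, served by teams of a suitable size. These results concern orders of magnitude. Our constants are not meant for numerical use, and we do not claim the upper bounds for the ranges $R\le4L$ tested by González-Rodríguez et al. (2024).

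Two ideas drive the proofs. First, the tour of a zone does not depend on the customers of other zones. This forces local inefficiencies at a constant rate along the way from the depot to each zone. Second, any tour that visits every cell of a square grid can be rewired cheaply into many crossings of the square, in at least one of two perpendicular directions. This lets vehicles move away from the depot while serving customers almost as efficiently as an optimal tour.

Section 2 discusses related work, and Section 3 states the model and the results. Sections 4 and 5 prove the lower and upper bounds, respectively. Section 6 lists open questions.

## 2 Literature review

Our results connect zone-based planning with the probabilistic analysis of routing. We discuss these in turn.

### 2.1 Continuous approximation and region partitioning

Daganzo (1984) and Newell and Daganzo (1986) estimate the length of a route as a linehaul distance plus a local distance. This decomposition underlies fleet models such as those of Jabali et al. (2012) and Banerjee et al. (2022); see Franceschetti et al. (2017) for a survey. Carlsson (2012) partitions a territory so that a fixed number of vehicles have asymptotically equal workloads. With a fixed number of vehicles, zone boundaries do not affect the leading term. Under a fixed range, the fleet grows like $\sqrt\delta$, and we show that they do.

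### 2.2 Probabilistic analysis of vehicle routing

Karp (1977) bounds the cost of cutting a tour into regions by their perimeters. Rhee (1994) proves that the boundary of a square has a strictly positive effect on the expected tour length. Her result is the closest antecedent of our lower bound for zones, which covers every measurable partition.

Tour splitting is analyzed by Haimovich and Rinnooy Kan (1985) for capacities and by Li et al. (1992) for distance limits. In our setting it gives about $K/(1-2x)$ vehicles, against the lower bound $K$. For capacitated routing, Mathieu and Zhou (2021) improve on tour splitting by serving customers during the linehaul, which saves a fixed part of the cost. We use the same basic idea, but we show that it can recover the whole first-order term. Nie and Zhou (2024) obtain a lower bound by separating a disc around the depot from its exterior, and Section 4.2 adapts their argument. We know of no published result that determines the order of the excess over $K$, with or without zones.

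Two further ideas are borrowed. Comparing a planar medium with its rotation by a right angle goes back at least to Keller (1964) and is standard in percolation (Kesten, 1982). Fixing endpoints and joining reflected paths is familiar from first-passage percolation (Alexander, 1993).

## 3 Problem Description

### 3.1 Assumptions

The service region $\mathcal D$ is a disc of radius $L$ with the depot at its center. The customers form a Poisson process $\omega$ of density $\delta$ on $\mathcal D$. A *route* is a closed walk through the depot, and its length is Euclidean. Vehicles have usable range $R>2L$ and charge only at the depot. There are no load limits or service times.

We denote by $N$ the smallest number of routes of length at most $R$ that together visit all customers. This random variable is the fleet needed under *free routing*. Definition 3.1 describes plans that are fixed before the demand is known.

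**Definition 3.1.** A *$k$-plan* is a partition of $\mathcal D$ into Borel sets $Z_1,\dots,Z_J$, called districts, together with team sizes $k_j\in\{1,\dots,k\}$. Let $\Lambda_j$ be the smallest possible length of the longest route when $k_j$ routes visit all customers in $Z_j$. The plan is *feasible* if $\mathbb E\Lambda_j\le R$ for every $j$. We denote by $N_k$ the minimum of $\sum_jk_j$ over feasible $k$-plans.

Districts need not be connected, vehicles may drive through other districts, and routes are optimized each day. For $k=1$ the districts are *zones*. Feasibility is then the CA requirement that the mean route length be at most $R$, imposed on the exact mean.

### 3.2 Main results

**Theorem 3.1.** *There are absolute constants $c_0,C_0,x_0>0$ with the following property. Fix $L$ and $R$ with $x=L/R\le x_0$, and let $\delta\to\infty$.*

*(a) For one-vehicle zones,*
$$1+c_0x\le\liminf\frac{N_1}K\le\limsup\frac{N_1}K\le1+C_0x .$$

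*(b) For every fixed integer $1\le k\le x^{-1/6}$,*
$$1+\frac{c_0x}k\le\liminf\frac{N_k}K\le\limsup\frac{N_k}K\le1+\frac{C_0x\log(2k)}k .$$

*(c) With probability tending to one,*
$$1+x^2\le\frac NK\le1+C_0x^2\log^{3/2}(1/x).$$

*The lower bounds hold for every fixed $x<1/2$ and every fixed $k$. The upper bounds are attained by equal sectors, with teams of $\lceil x^{-2}\rceil$ vehicles in (c). In these plans, all routes respect the range with probability tending to one.*

Part (a) is the case $k=1$ of part (b). Parts (a) and (c) show that, for small enough $x$, the relative gap $N_1/N-1$ lies between two positive absolute multiples of $x$ with probability tending to one.

We next include costs. Let $W>0$ be the daily acquisition cost of a vehicle, and let $c(\ell)\ge0$ be the cost of charging for a distance $\ell\le R$. As in the EVFSP, a feasible zone plan costs $\sum_j(W+c(\mathbb E\Lambda_j))$. Free routes of lengths $\ell_i\le R$ cost $\sum_i(W+c(\ell_i))$.

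**Corollary 3.1.** *Suppose that $c$ is continuous and non-decreasing, that $W\ge c(R)$, and that $x\le x_0/2$. Let*
$$\gamma=\min_{0<\ell\le R}\frac{W+c(\ell)}\ell .$$
*After enlarging $C_0$, the inequalities in parts (a) and (c) of Theorem 3.1 hold with $N_1$ and $N$ replaced by the corresponding minimum costs, and with $K$ replaced by $\gamma\beta\sqrt\delta\,\pi L^2$.*

At this level of accuracy, the charging cost function matters only through the number $\gamma$.

### 3.3 Tours in a region

From now on we rescale distances so that $\delta=1$. The limit becomes $L\to\infty$ with $x$ fixed, and $K=\beta\pi xL$. The letter $C$ denotes absolute constants, whereas $O(\cdot)$ and $o(\cdot)$ may depend on $x$ and $k$. We write $|\cdot|$ for length or area, and $T(X)$ for the length of a shortest tour through a finite set $X$.

We use the following form of the Beardwood–Halton–Hammersley (BHH) theorem (see Steele, 1997). If $\Omega$ is a square, disc or annulus and $\omega$ is a unit-rate Poisson process in the plane, then $T(\omega\cap t\Omega)/t^2\to\beta|\Omega|$ in probability and in mean as $t\to\infty$. Lemma 3.1 is the patching argument of Karp (1977) and a consequence of it.

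**Lemma 3.1.** *Let $\Omega$ be a bounded open set. Suppose that its boundary lies on a closed curve of length $p$ made of finitely many segments and circular arcs.*

*(i) If a closed polygon $P$ visits a finite set $X\subset\Omega$, then $T(X)\le|P\cap\Omega|+3p/2$.*

*(ii) $\mathbb ET(\omega\cap\Omega)\le\beta|\Omega|+3p/2$.*

*Proof.* Part (i) is clear if $P\subset\Omega$. Otherwise, the pieces of $P$ in $\Omega$ have an even number of ends, all on the curve. Add the whole curve. Then add the shorter of the two families of alternate arcs between consecutive ends. The resulting multigraph is connected, has even degrees and contains $X$.

For (ii), let $P$ be a shortest tour of the Poisson points in a square of side $S$. Apply (i) to every translate $\Omega+y$ contained in the square, take expectations, and integrate over $y$. The admissible $y$ cover an area of at least $(S-p)^2$, and $\int|P\cap(\Omega+y)|\,dy\le|\Omega||P|$. Hence
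$$\mathbb ET(\omega\cap\Omega)\le\frac{|\Omega|\,\mathbb E|P|}{(S-p)^2}+\frac{3p}2 .$$
Let $S\to\infty$. □

## 4 Lower bounds on the fleet size

### 4.1 Fixed districts

Fix a partition $Z_1,\dots,Z_J$. Let $\omega_j=\omega\cap Z_j$, and let $P_j$ be a shortest polygonal tour through $\omega_j$ and the depot, with ties broken by a fixed rule. The tour $P_j$ depends on $\omega_j$ alone. We show that the union of these tours can be shortened in many places.

Let $\eta=1/100$. For a point $z$ with $2\le|z|\le L-2$, let $B_z$ be the open disc of radius $\eta$ around $z$. Divide the ring $1<|y-z|<1+\eta$ into $n_0=\lceil2\pi/\eta\rceil$ equal angular cells. Two points in the closures of equal or adjacent cells are within distance $4\eta$.

Let $E_z$ be the event that every cell contains a customer and that no customer lies in $\eta\le|y-z|\le1$. Let $H_z$ be the number of tours $P_j$ that meet $B_z$.

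**Lemma 4.1.** *For every realization of the customers,*
$$\sum_j|P_j|\ge T(\omega)+\frac1{27}\int_{2\le|z|\le L-2}\mathbf 1_{E_z}(H_z-1)^+\,dz .$$

*Proof.* The union of the tours is a connected multigraph with even degrees. Consider a point $z$ at which $E_z$ holds and $H_z\ge2$. Each tour that meets $B_z$ crosses the annulus $\eta\le|y-z|\le1$ on its way in and on its way out. It does so along straight segments, because the annulus contains no vertex. Select two such segments per tour, call them *spokes*, and subdivide the graph at their ends. There are $2H_z$ spokes, each of length at least $1-\eta$.

Suppose that at least four spokes remain. Two of them, $uu'$ and $vv'$, have outer ends $u,v$ that subtend an angle of at most $\pi/2$ at $z$. Replace these spokes by the edges $uv$ and $u'v'$. Degrees are unchanged, and the length drops by at least $2(1-\eta)-\sqrt2-2\eta$.

The new graph has at most two components, which contain $u$ and $u'$. If they are distinct, take a remaining spoke $ww'$ with outer end $w$. Consider the sequence that starts at $u$, passes through one customer in each cell on the way around the ring to $w$, and ends with $w,w',u'$. Consecutive terms are within distance $4\eta$, except for $w$ and $w'$, which are joined by an edge. Hence two vertices within distance $4\eta$ lie in different components. Join them by a double edge, at a cost of at most $8\eta$.

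The graph is again connected with even degrees, and the net saving is at least $2-\sqrt2-12\eta>1/3$. We can repeat this step $H_z-1$ times.

For $q\in[0,3)^2$, the spokes at different points of $q+3\mathbb Z^2$ are disjoint. We can therefore perform all the steps at all admissible points of this lattice. An Euler tour of the final graph visits every customer, so the total saving is at most $\sum_j|P_j|-T(\omega)$. Averaging over $q$ gives the claim. □

Proposition 4.1 shows that each district reaching the outer part of the region, with one exception, wastes a distance of order $L$.

**Proposition 4.1.** *Let $L\ge32$, and let $A_j$ be the area of $\{y\in Z_j:|y|\ge L/2\}$. There is an absolute constant $c_1>0$ such that, for every partition,*
$$\sum_j\mathbb E|P_j|\ge\mathbb ET(\omega)+c_1L\Big(\sum_j(1-e^{-A_j})-1\Big).$$

*Proof.* Let $G_j(z)$ be the event that $E_z$ holds, that $P_j$ meets $B_z$, and that $B_z$ contains a customer of another district. If one of these events occurs, then $H_z\ge2$, and at most $H_z\le2(H_z-1)$ of them occur. By Lemma 4.1,
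$$\sum_j\mathbb E|P_j|-\mathbb ET(\omega)\ge\frac1{54}\sum_j\int_{2\le|z|\le L-2}\mathbb P(G_j(z))\,dz. \tag{2}$$

Consider the radii $r\in\{6,12,\dots\}$ with $r+2\le L/2$. There are at least $L/24$ of them. Define the open annuli
$$\mathcal W_r=\{r-2<|y|<r+2\},\qquad\mathcal V_r=\{r-3<|y|<r+3\}.$$
The sets $\mathcal V_r$ are disjoint and lie in the domain of integration. It suffices to find an absolute constant $c_2>0$ such that, for each $r$ and all but at most one $j$,
$$\int_{\mathcal V_r}\mathbb P(G_j(z))\,dz\ge c_2(1-e^{-A_j}). \tag{3}$$
Let $\theta$ be half the area of a ring cell, and note that $2\theta<\pi\eta^2$. Let $p_0=e^{-\pi}(1-e^{-\theta})^{n_0+1}$. We distinguish two cases.

*Case 1: $|Z_j\cap\mathcal W_r|\le\theta$.* With probability at least $e^{-\theta}(1-e^{-A_j})$, the set $\omega_j$ has no point in $\mathcal W_r$ and has a point with $|y|\ge L/2$. Condition on such an $\omega_j$. Then $P_j$ contains a point $y_0$ with $|y_0|=r$.

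Let $|z-y_0|<\eta$. The tour $P_j$ meets $B_z$, and the disc of radius $1+\eta$ around $z$ lies in $\mathcal W_r$. Each ring cell, and $B_z$ itself, therefore has area at least $\theta$ outside $Z_j$. The customers outside $Z_j$ are independent of $\omega_j$, so $G_j(z)$ has conditional probability at least $p_0$. Integrating over $z$ shows that the left side of (3) is at least $\pi\eta^2p_0e^{-\theta}(1-e^{-A_j})$.

*Case 2: $|Z_j\cap\mathcal W_r|>\theta$.* Let $f_j(z)=|Z_j\cap B_z|/(\pi\eta^2)$. This function is $(1/\eta)$-Lipschitz. The event $G_j(z)$ occurs if $E_z$ holds and $B_z$ contains customers both inside and outside $Z_j$. These three conditions are independent. Since $1-e^{-t}\ge t/2$ on $[0,1]$,
$$\mathbb P(G_j(z))\ge\tfrac14p_0(\pi\eta^2)^2f_j(z)(1-f_j(z)).$$
As $\mathcal V_r$ is connected, one of the following holds.

- We have $f_j\le1/2$ throughout $\mathcal V_r$. Then Fubini's theorem gives $\int_{\mathcal V_r}f_j(1-f_j)\ge\frac12|Z_j\cap\mathcal W_r|>\theta/2$.
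- We have $f_j=1/2$ at some point of $\mathcal V_r$. Then $1/4\le f_j\le3/4$ on a disc of radius $\eta/8$ inside $\mathcal V_r$. The same integral is again at least a positive absolute constant.
- We have $f_j>1/2$ throughout $\mathcal V_r$. This happens for at most one $j$, because $\sum_jf_j=1$.

This proves (3). Summing over $j$ and $r$ in (2) completes the proof. □

The lower bounds in Theorem 3.1(a) and (b) follow from the next proposition.

**Proposition 4.2.** *Fix $x<1/2$ and $k\ge1$. Uniformly over feasible $k$-plans,*
$$R\sum_jk_j\ge\sum_j\mathbb E|P_j|\ge KR\Big(1+\frac{c_0x}k-o(1)\Big).$$

*Proof.* Concatenating the routes of a team gives $\mathbb E|P_j|\le k_j\mathbb E\Lambda_j\le k_jR$, which proves the first inequality.

Consider a customer of $Z_j$ with $|y|\ge L/2$ and no other customer within distance one. Both of its tour edges have length at least one, so $|P_j|$ is at least the number of such customers. By the Mecke formula (Last and Penrose, 2017), their expected number is at least $e^{-\pi}A_j$. Hence $A_j\le e^\pi kR$.

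By concavity, $1-e^{-A_j}\ge A_j/(2e^\pi kR)$ for large $L$. Since $\sum_jA_j=3\pi L^2/4$,
$$\sum_j(1-e^{-A_j})\ge\frac{3K}{8\beta e^\pi k}.$$
Apply Proposition 4.1, using $\mathbb ET(\omega)=(1+o(1))KR$ and $L=xR$. □

### 4.2 Free routing

Without districts, a smaller loss remains, because the vehicles must leave the neighborhood of the depot. Proposition 4.3 gives the lower bound in Theorem 3.1(c).

**Proposition 4.3.** *Fix $x<1/2$. With probability tending to one, every family of routes of length at most $R$ that visits all customers has total length at least $(1+x^2)KR$.*

*Proof.* We may assume that the routes are polygons. Let $r=xL$ and $\Omega=\{r<|y|<L\}$. A route of length $\ell\le R$ has length at most $(\ell-2r)^+\le(1-2x^2)\ell$ inside $\Omega$. Applying Lemma 3.1(i) to the concatenation of the routes gives
$$(1-2x^2)\sum_i\ell_i\ge T(\omega\cap\Omega)-CL .$$
By the BHH theorem, the right side divided by $KR$ tends to $1-x^2$ in probability. Finally, $(1-x^2)/(1-2x^2)>1+x^2$. □

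## 5 Upper bounds on the fleet size

We first rewire an arbitrary tour into many crossings of a square. We then use the randomness of the customers to fix the direction and the endpoints of these crossings. Finally, we chain squares along the axis of a sector.

### 5.1 Rewiring a tour

Consider a square divided into $a\times a$ cells of side $h$, where $a\ge2$. Let $V$ be a finite subset of the square with a point in every cell, and let $P$ be any polygonal tour of $V$.

A *crossing* is a walk between two opposite sides of the square. It consists of edges of $P$ and of additional straight segments, called *jumps*. A family of crossings is *disjoint* if it uses each edge of $P$ at most once in total.

**Proposition 5.1.** *For every integer $M\ge1$, there are $M$ disjoint crossings, either all horizontal or all vertical, whose jumps have total length at most $18hM^2$.*

*Proof.* By scaling, assume that $h=1$. Build a network on $V$, a source and a sink, with the following arcs.

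- Each edge of $P$ gives two opposite arcs of capacity one and cost zero.
- Each ordered pair of points of $V$ gives an uncapacitated arc, whose cost is their distance.
- The source has an uncapacitated arc to each $v\in V$, whose cost is the distance from $v$ to the left side.
- Each $v\in V$ has an uncapacitated arc to the sink, whose cost is the distance from $v$ to the right side.

Take an integral minimum-cost flow of value $M$, and cancel opposite flows on tour edges. Its path decomposition gives $M$ disjoint horizontal crossings, whose jumps have total length at most the cost of the flow.

By linear programming duality (Ahuja et al., 1993), there is a potential $\phi$ with value $0$ at the source and some value $\Phi$ at the sink such that
$$0\le\text{cost}=M\Phi-\sum_{vw\in P}|\phi(v)-\phi(w)|. \tag{4}$$
Moreover, $\phi$ increases along each uncapacitated arc by at most its cost. Thus $\phi$ is 1-Lipschitz on $V$, at most $1$ in the left column of cells, and at least $\Phi-1$ in the right column.

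If $\Phi<7M$, the cost is at most $7M^2$ and we are done. Otherwise, let $b=\lfloor(\Phi-2)/5\rfloor$, so that $b\ge M$ and $\Phi\le12b$. For $i=1,\dots,b$, define the interval $I_i=(5i-4,5i+1)$ and its *core* $[5i-3,5i]$. These intervals are disjoint and lie in $(1,\Phi-1)$.

An *$i$-run* is a maximal sequence of consecutive vertices of $P$ whose potentials lie in $I_i$, at least one of them in the core. Let $n_i$ be the number of $i$-runs. No run is the whole tour, because the tour visits the left column.

Truncate $\phi$ to the closure of $I_i$. The truncated function varies by at least two along each $i$-run together with its entering and leaving edges. On any edge, the variations of the $b$ truncations sum to at most the variation of $\phi$. Hence (4) gives
$$2\sum_{i=1}^bn_i\le M\Phi\le12Mb. \tag{5}$$

We now build a vertical crossing from the $i$-runs. Choose one point of $V$ in each cell as its representative. Mark the cell if the potential of its representative lies in the core of $I_i$.

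Representatives of cells that share a side are at distance less than three. Therefore, every left-right path of such cells contains a marked cell. By planar duality on the square grid (Kesten, 1982), there is a bottom-top path of marked cells in which consecutive cells share a side or a corner. Let $v_1,\dots,v_q$ be their representatives. Each lies in an $i$-run.

Jump from the bottom side to $v_1$. Follow its run to the point $v_l$ of largest index in that run. If $l<q$, jump to $v_{l+1}$ and repeat. On reaching $v_q$, jump to the top side. No run is used twice, so the jumps have total length at most $2+2\sqrt2(n_i-1)\le3n_i$.

Runs with different indices $i$ have no vertex in common, so these $b$ crossings are disjoint. By (5), the $M$ smallest numbers $n_i$ sum to at most $6M^2$. The corresponding crossings prove the claim. □

The bound does not depend on the size of the square. Example 5.1 shows that the direction cannot be prescribed.

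**Example 5.1.** Let $h=1$, and let $V$ be the set of cell centers. Suppose that $P$ sweeps the rows one after another and closes with a single edge. For $M\le a$, the rows give $M$ horizontal crossings with jumps of total length $M$. However, a horizontal line between two rows meets only two edges of $P$. Hence $M$ disjoint vertical crossings need jumps of total length at least $(M-2)(a-1)$.

### 5.2 Crossing a square with prescribed endpoints

Let $m\ge2$ be even, and consider a square of side $s$. A *profile* consists of a multiset of $m$ points on the left side and a multiset of $m$ points on the right side. A family of $m$ walks *has this profile* if its starting points and its end points form these two multisets.

**Proposition 5.2.** *In each of the following cases, there is a profile depending only on $m$ and $s$ with this property: the customers in the square can be visited by $m$ walks with that profile, of expected total length at most $\beta s^2+s\rho(m,s)$.*

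*(i) If $s\ge m$, we may take*
$$\rho(m,s)=C\sqrt{1+\log(s/m)}\,\Big(\frac{m^2}s+\sqrt{m\log s}\Big).$$

*(ii) If $m^6\le s\le2m^6$, we may take $\rho(m,s)=C\log m$.*

*Proof.* Let $M=m$ in case (i) and $M=m^3$ in case (ii).

*Step 1. Filling empty cells.* Let $h_0=\sqrt{1+2\log(s/M)}$, so that $1\le h_0\le s/M$. Divide the square into $a\times a$ cells, where $a=\lfloor s/h_0\rfloor\ge2$. Their side $h=s/a$ lies in $[h_0,2h_0]$. Let $V$ consist of the customers in the square and the centers of the empty cells.

The expected number of empty cells is $a^2e^{-h^2}\le M^2/h^2$. Their centers can be inserted into a tour one at a time, each by a detour of length at most $2\sqrt5h$ from an adjacent cell that is already visited. If all cells are empty, we start from any center. By Lemma 3.1(ii),
$$\mathbb ET(V)\le\beta s^2+6s+5M^2. \tag{6}$$

*Step 2. Some profile is cheap.* Apply Proposition 5.1 to a shortest tour $P$ of $V$. Suppose that the crossings are horizontal; the vertical case is symmetric. We define a finite family $\Pi$ of profiles.

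In case (i), $\Pi$ consists of all profiles supported on cell corners, and its size is at most $(a+1)^{2m}$. Moving the endpoints of the crossings to corners costs at most $mh$.

In case (ii), divide each vertical side into $m$ equal intervals. Let $\Pi$ consist of the $m^2$ profiles in which all walks start at the midpoint of one interval and end at the midpoint of one interval. Among the $m^3$ crossings, some $m$ start in a common interval and end in a common interval. Keep only these. Moving their endpoints to the midpoints costs at most $s$.

It remains to make the $m$ crossings visit all of $V$. Take $P$ together with two copies of each of their jumps. This multigraph is connected and has even degrees. Removing the crossings leaves odd degrees only at their endpoints. Since $m$ is even, we can pair consecutive endpoints along each side, adding length at most $2s$.

All degrees in the remainder are now even. By connectivity, each of its non-trivial components meets a crossing, into which we insert its Euler tour. The resulting walks visit all of $V$.

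For a profile $\xi$, let $F_\xi$ be the minimum total length of $m$ walks with that profile that visit $V$. Let $\Pi^*$ consist of $\Pi$ and its reflection in a diagonal of the square, and define $F_\xi$ in the same way for reflected profiles. We have proved that
$$\min_{\xi\in\Pi^*}F_\xi\le T(V)+C(hM^2+s). \tag{7}$$

*Step 3. A fixed profile is cheap.* Adding one customer changes each $F_\xi$ by at most $3h$. Indeed, the customer either joins an occupied cell or replaces the center of an empty one.

Let $\nu$ be the number of customers in the square, and let $g_\xi(\nu)=\mathbb E[F_\xi\mid\nu]$. Given $\nu$, the customers are independent, and moving one changes $F_\xi$ by at most $6h$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb E\big[e^{t(g_\xi(\nu)-F_\xi)}\mid\nu\big]\le e^{9h^2\nu t^2/2}\qquad(t>0).$$
Write $n^*$ for the size of $\Pi^*$. Summing over $\xi$, applying Jensen's inequality and optimizing $t$, we obtain
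$$\mathbb E\max_\xi\big(g_\xi(\nu)-F_\xi\big)\le3hs\sqrt{2\log n^*}.$$
Every $g_\xi$ is $3h$-Lipschitz, and $\nu$ has variance $s^2$. Comparison with an independent copy of $\nu$ gives $\mathbb E\max_\xi|g_\xi(\nu)-\mathbb EF_\xi|\le3\sqrt2hs$. Together with (6) and (7), these bounds yield
$$\min_\xi\mathbb EF_\xi\le\mathbb E\min_\xi F_\xi+\mathbb E\max_\xi(\mathbb EF_\xi-F_\xi)\le\beta s^2+Ch\big(M^2+s\sqrt{\log n^*}\big).$$

The law of $V$ is invariant under the diagonal reflection. The minimum on the left is therefore attained by a left-right profile. In case (i), $\log n^*\le Cm\log s$. In case (ii), $\log n^*\le C\log m$, $h\le C\sqrt{\log m}$ and $M^2\le s$. Both claims follow. □

### 5.3 Serving a sector

The next proposition completes the proof of Theorem 3.1. We write $\lambda=\log(1/x)$.

**Proposition 5.3.** *There are absolute constants $C_1,x_0>0$ such that the following holds for fixed $x\le x_0$. Suppose that either*

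*(I) $k=\lceil x^{-2}\rceil$ and $\varepsilon=4C_1x^2\lambda^{3/2}$, or*

*(II) $1\le k\le x^{-1/6}$ and $\varepsilon=4C_1x\log(2k)/k$.*

*Divide $\mathcal D$ into $J=\lceil(1+\varepsilon)K/k\rceil$ equal sectors, with $k$ vehicles each. For large $L$, this $k$-plan is feasible, and $\mathbb P(\max_j\Lambda_j>R)\to0$.*

*Proof.* Until we choose $C_1$, we use only $0<\varepsilon\le1$ and $\lambda\ge1$. Let $m=2k$ and $w=m/(\beta x)$. For large $L$, the angle $\alpha=2\pi/J$ of a sector $\Sigma$ satisfies
$$w/3\le\alpha L\le w. \tag{8}$$
Thus the width of a sector stays bounded as $L\to\infty$.

*Step 1. Slabs.* Place the axis of $\Sigma$ on the positive horizontal axis. Let $d=m(w+2m^6)$ and $n=\lceil L/d\rceil$. The points $z_i=(id,0)$, for $0\le i\le n$, are *hubs*, and $z_0$ is the depot. For $0\le i<n$, let $S_i$ be the part of $\Sigma$ between the vertical lines through $z_i$ and $z_{i+1}$. This *slab* is convex and has diameter at most $2d$.

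In each slab we construct $m$ walks from $z_i$ to $z_{i+1}$ that visit all its customers. Let $X_i$ be their total length.

A *direct* slab uses $m$ straight segments, with a tour of its customers attached to one of them. By Lemma 3.1(ii),
$$\mathbb EX_i\le\beta|S_i|+d(C+m). \tag{9}$$

Alternatively, suppose that $i\le n-3$, that $s\le\alpha id$, and that $d/s$ is an integer with $d/s\ge m$. Then $S_i$ contains a row of $d/s$ squares of side $s$, centered on the axis. If Proposition 5.2 applies to $s$, use its profile and the left-right mirror image of that profile in alternate squares. The endpoints agree on every shared side, so the walks join into $m$ walks along the row.

Connecting these walks to the hubs costs at most $ms\le d$. The boundary of the rest of the slab lies on a closed curve of length at most $Cd$. We attach a tour of the remaining customers to one of the walks. This gives
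$$\mathbb EX_i\le\beta|S_i|+d\big(C+\rho(m,s)\big). \tag{10}$$

*Step 2. Expected length in case (I).* Let $i_0=\lceil2m/(\alpha d)\rceil$. For $i_0\le i\le n-3$, use squares of side
$$s_i=\frac d{\lceil d/(\alpha id)\rceil}\in[\alpha id/2,\ \alpha id].$$
Then $m\le s_i\le w$, so $d/s_i\ge m$. All other slabs are direct.

We have $\log(w/m)\le C\lambda$ and $\log w\le C\lambda$. Proposition 5.2(i) therefore gives
$$d\,\rho(m,s_i)\le C\sqrt\lambda\,\frac{m^2}{\alpha i}+Cd\lambda\sqrt m .$$
By (8), $m^2/\alpha\le3\beta mxL$ and $n/i_0\le1/(\beta x)$. In particular, $\sum_{i=i_0}^n1/i\le C\lambda$. The terms $dm$ of the direct slabs sum to at most $2m^2/\alpha+O(1)$. Adding (9) and (10) over the slabs, and using $m\ge x^{-2}$, we obtain
$$\sum_i\mathbb EX_i-\beta|\Sigma|\le CL\big(1+mx\lambda^{3/2}+\lambda\sqrt m\big)+O(1)\le CkRx^2\lambda^{3/2}+O(1).$$

*Step 3. Expected length in case (II).* Let $s=d/\lceil d/(2m^6)\rceil$, which lies in $[m^6,2m^6]$ and satisfies $d/s\ge m$. Use squares of this side whenever $\alpha id\ge2m^6$ and $i\le n-3$. All other slabs are direct.

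The terms $dm$ of the direct slabs sum to at most $2m^7/\alpha+O(1)\le Cm^6xL+O(1)$, and $m^6x\le64$. By Proposition 5.2(ii),
$$\sum_i\mathbb EX_i-\beta|\Sigma|\le CL\log m+O(1)=CkR\,\frac{x\log(2k)}k+O(1).$$

Choose $C_1$ larger than the final constants in Steps 2 and 3. Then choose $x_0\le1/e$ so small that $\varepsilon\le1$ in both cases. Since $\beta|\Sigma|=KR/J\le kR/(1+\varepsilon)$, for large $L$ we have
$$\frac1k\sum_i\mathbb EX_i\le\frac R{1+\varepsilon}+\frac{\varepsilon R}4+O(1)\le\Big(1-\frac\varepsilon8\Big)R. \tag{11}$$

*Step 4. Balancing the routes.* In each slab, pair the $2k$ walks into $k$ closed walks through both hubs. Process the slabs in order. Give the longest closed walk to the vehicle with the least accumulated length, the second longest to the next vehicle, and so on.

Let $B=\max_iX_i$. The accumulated lengths of two vehicles never differ by more than $B$. Indeed, by induction, each new difference is the difference of two numbers in $[0,B]$.

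The closed walks of a vehicle form a chain that starts at the depot, so they can be driven as one route. The value $\Lambda$ of this sector thus satisfies
$$\Lambda\le\frac1k\sum_iX_i+\max_iX_i. \tag{12}$$

The variables $X_i$ depend on disjoint slabs and are independent. Each is at most a constant, depending on $x$ and $k$, times one plus the number of customers in its slab. Their fourth moments are therefore uniformly bounded. As $n=O(L)$,
$$\mathbb E\max_iX_i^4=O(L),\qquad\mathbb E\Big(\sum_i(X_i-\mathbb EX_i)\Big)^4=O(L^2).$$
With (11) and (12), these estimates give $\mathbb E\Lambda\le R$ for large $L$, and $\mathbb P(\Lambda>R)=O(L^{-2})$. A union bound over the $J=O(L)$ sectors finishes the proof. □

The plan uses $kJ\le(1+\varepsilon)K+k$ vehicles. Case (II) gives the upper bounds in Theorem 3.1(a) and (b). Case (I) gives the upper bound in (c), because $N\le kJ$ whenever all routes respect the range.

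### 5.4 Accounting for charging costs

*Proof of Corollary 3.1.* Every admissible length $\ell$ satisfies $W+c(\ell)\ge\gamma\ell$. Propositions 4.2 and 4.3 bound the total length from below, so they give the two lower bounds on cost.

Let $\ell^*$ attain $\gamma$. Since $W/\ell^*\le\gamma\le2W/R$, we have $\ell^*\ge R/2$, and hence $x\le L/\ell^*\le2x\le x_0$. Apply Theorem 3.1 with range $\ell^*$. By monotonicity of $c$, each vehicle costs at most $W+c(\ell^*)=\gamma\ell^*$. Multiplying by the fleet size gives the two upper bounds. □

## 6 Conclusions and future work

We have compared fixed zones with free routing for dense Poisson demand in a disc, with Euclidean distances and long-range vehicles. One-vehicle zones incur a relative excess of order $L/R$, whatever their shapes. Under free routing the excess is of order $(L/R)^2$, up to a logarithmic factor. Estimate (1) thus has a correction of the right order for a zoned fleet, and of the wrong order for an optimally routed one. Changing zone shapes can improve only the constant in front of $L/R$. Sharing sectors among teams makes that constant arbitrarily small as $L/R\to0$.

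Several questions remain open. We have not closed the logarithmic gaps in Theorem 3.1(b) and (c), and we have no matching bounds for team sizes between $x^{-1/6}$ and $x^{-2}$. We also do not know the best first-order constant for zones, or which shapes attain it. Non-uniform densities and other metrics would require further arguments. Finally, a computational study could measure how much small teams save at practical densities and ranges.
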